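# LARGE-DEVIATIONS MINIMAXITY FOR LISTS OF NONPARAMETRIC REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

In Gaussian regression over a bounded Hölder class of smoothness $\gamma$, with an equidistant design on the line, the minimax exponent of the probability of an error larger than $c$ is the same at a point and in the sup-norm on $[0,1]$. We ask what happens when $k$ candidates are reported and only the best one counts. At a point, for small $c$, the exponent is multiplied by $k^{2+1/\gamma}$. In the sup-norm, for $\gamma\le1$ and small $c$, a second candidate multiplies it by exactly $24-16\sqrt2$. For every $\gamma>0$ we find the order of the number of curves needed to multiply it by $R$, as $c\to0$ after $n\to\infty$. With $T\asymp c^{-1/\gamma}$, this order is $1,\ \log T,\ T,\ T\log T,\ T^2,\dots$ for $R$ in $(0,2),\ (2,4),\ (4,6),\ (6,8),\ (8,10),\dots$.

*AMS subject classifications.* Primary 62G08, 62G20; secondary 60F10.

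*Key words and phrases.* Nonparametric regression, list estimation, large deviations, minimax risk, sup-norm, covering numbers.

**1. Introduction.** Let a function $f$ be observed through

$$Y_{in}=f(i/n)+\xi_{in},\qquad i\in\mathbb Z,\quad n=1,2,\dots,\tag{1}$$

where the $\xi_{in}$ are independent $N(0,\sigma^2)$ variables. Fix finite positive $\gamma,L,B$ and write $\gamma=r+\alpha$ with $r$ an integer and $0<\alpha\le1$. We assume that $f$ belongs to

$$\Sigma(\gamma,L,B)=\{f:\ |f(t)|\le B,\ |f^{(r)}(t)-f^{(r)}(s)|\le L|t-s|^\alpha,\ t,s\in\mathbb R\}.$$

Let $\psi$ maximize $\psi(0)$ among the functions in $\Sigma(\gamma,1,\infty)$ with $\|\psi\|_2\le1$. Put

$$p=\psi(0),\qquad q=2+1/\gamma,\qquad I(c)=(2\sigma^2)^{-1}L^{-1/\gamma}(c/p)^q.\tag{2}$$

Korostelev (1996) proved that, for $0<c<B$, the minimax probability of an error larger than $c$ is $\exp(-nI(c)+o(n))$. This holds both for the value $f(0)$ and for the norm $\|f\|_\infty=\sup_{0\le t\le1}|f(t)|$. On this scale the whole curve is no harder to estimate than one of its values.

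We ask whether this remains true when more than one attempt is allowed. A *list* consists of $k$ estimators $\hat f_1,\dots,\hat f_k$ based on (1), and it fails only if all of them fail. The corresponding risks are

$$\beta_{n,k}(c)=\inf_{\hat f_1,\dots,\hat f_k}\ \sup_{f\in\Sigma(\gamma,L,B)}\frac1n\log P_f\Big(\min_{l\le k}|\hat f_l(0)-f(0)|>c\Big),\tag{3}$$

$$\beta^{(\infty)}_{n,k}(c)=\inf_{\hat f_1,\dots,\hat f_k}\ \sup_{f\in\Sigma(\gamma,L,B)}\frac1n\log P_f\Big(\min_{l\le k}\|\hat f_l-f\|_\infty>c\Big).\tag{4}$$

The infima are over lists for which these events are measurable.

Lists are classical in the theory of error exponents for channels [Shannon, Gallager and Berlekamp (1967) and Merhav (2014)]. In estimation they have been studied for finite-dimensional parameters under quadratic loss [Zlatanov, Gohari, Shahrivari and Rudakov (2026); see also *Lower bounds for list estimation* (2026)]. Pabbaraju and Sarmasarkar (2024) consider list regression in learning theory. Puhalskii and Spokoiny (1998) give a general variational theory of large-deviations risks. We know of no evaluation of (3) or (4) for $k\ge2$.

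The two risks turn out to be very different. In Section 2 we find the limit of (3) when $kc<B$, and the limit of (4) when $k=2$, $\gamma\le1$ and $c$ is small. In Section 3 we find, for every $\gamma$ and as $c\to0$, the order of the list size needed to multiply the sup-norm exponent by any factor that is not an even integer. This order changes at each even integer and nowhere else. Section 4 describes the first change more precisely. Section 5 contains comments and credits for the combinatorial tools.

**2. Asymptotic minimaxity of two candidates.**

THEOREM 1. *There is $c_0=c_0(\gamma,L,B)>0$ with the following property. If $0<\gamma\le1$ and $0<c<c_0$, then*

$$\lim_{n\to\infty}\beta^{(\infty)}_{n,2}(c)=-(24-16\sqrt2)\,I(c).$$

*If $\gamma>1$ and $0<c<c_0$, the right-hand side is a lower bound for $\liminf_n\beta^{(\infty)}_{n,2}(c)$.*

We use two published facts about $\psi$. First, $\psi$ vanishes outside a bounded interval $[-S,S]$ [Leonov (1997, 1999)]; for $\gamma\le1$ it equals $(p-|t|^\gamma)_+$. Second, $\int\psi>0$, and the kernel $K=\psi/\int\psi$ satisfies

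$$\sup_{F\in\Sigma(\gamma,1,\infty)}\Big|\int K(v)\big(F(v)-F(0)\big)\,dv\Big|=p-\|K\|_2\tag{5}$$

[Donoho (1994); see also Korostelev (1996), Section 3]. Extremality also gives $\|\psi\|_2=1$ and $|\psi|\le p$.

Put $h=(c/(Lp))^{1/\gamma}$ and $T=1/h$. The substitution

$$f(t)=(c/p)F(t/h)\tag{6}$$

turns $\Sigma(\gamma,L,B)$ into $\Sigma(\gamma,1,Bp/c)$, the interval $[0,1]$ into $[0,T]$, and the threshold $c$ into $p$. Moreover, $\|f\|_2^2/(2\sigma^2)=I(c)\|F\|_2^2$, where $L_2$-norms are taken over the line.

The next two lemmas hold for all $\gamma$ and $k$. They reduce upper and lower bounds on the risk to covering problems. Write $\psi_u=\psi(\cdot-u)$, and for $w\in L_2(\mathbb R)$ put

$$z_w(u)=\langle\psi_u,w\rangle,\qquad 0\le u\le T.$$

Let $m(R,T)$ be the least number of functions on $[0,T]$ such that every $z_w$ with $\|w\|_2^2\le R$ is within uniform distance 1 of one of them.

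LEMMA 1. *If $m(R,T)\le k$, then $\limsup_n\beta^{(\infty)}_{n,k}(c)\le-RI(c)$.*

PROOF. Let $a_1,\dots,a_k$ be the covering functions and fix $0<\theta<1$. By homogeneity, every $z_w$ with $\|w\|_2^2\le\theta^2R$ is within $\theta$ of some $\theta a_l$. Put $\rho=\|K\|_2/p$. At the points $t\in\{0,1/n,\dots,1\}$ define

$$f_n^*(t)=\frac1{nh}\sum_iK\Big(\frac{i/n-t}h\Big)Y_{in},\qquad \hat f_l(t)=f_n^*(t)-c\rho\theta\,a_l(t/h),$$

and extend $\hat f_l$ to $[0,1]$ as a step function.

The class $\Sigma(\gamma,L,B)$ is bounded and uniformly equicontinuous, and $K$ is continuous with compact support. Hence, by (5), the bias of $f_n^*(t)$ is at most $c(1-\rho)+o(1)$ in absolute value, uniformly in $f$ and $t$. Its stochastic part is $c\rho Z_n(t/h)$, where

$$Z_n(u)=\frac p{cnh}\sum_i\psi(v_i-u)\xi_{in},\qquad v_i=\frac i{nh}.$$

Suppose that, at the $n+1$ points $u=t/h$, the process $Z_n$ is within $(1-\theta)/2$ of some $z_w$ with $\|w\|_2^2\le\theta^2R$. Then

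$$\min_l\|\hat f_l-f\|_\infty\le c-c\rho(1-\theta)/2+o(1),$$

so the list succeeds for large $n$.

To construct $w$, cover $[-S,T+S]$ by $d$ disjoint intervals of length $\eta$. On each such interval $J$ put

$$w_n=\frac p{cnh\eta}\sum_{v_i\in J}\xi_{in},$$

and put $w_n=0$ elsewhere. Since $I(c)=c^2h/(2\sigma^2p^2)$, we have $\|w_n\|_2^2\le(1+o(1))\chi_d^2/(2nI(c))$. Therefore

$$P\big(\|w_n\|_2^2>\theta^2R\big)\le\exp\big(-n\theta^2RI(c)+o(n)\big).$$

The variable $z_{w_n}(u)$ is obtained from $Z_n(u)$ by replacing $\psi(v_i-u)$ with the mean of $\psi_u$ over the interval containing $v_i$. Thus, for large $n$, the difference $Z_n(u)-z_{w_n}(u)$ is centered Gaussian with variance at most $\varepsilon(\eta)/n$, uniformly in $u$, where $\varepsilon(\eta)\to0$ as $\eta\to0$. For small $\eta$, the probability that its absolute value exceeds $(1-\theta)/2$ at one of the $n+1$ points is at most $\exp(-nRI(c))$. It remains to let $\theta\to1$. □

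Below, a *ball on* $\Delta$ is a closed ball in the uniform metric on the set $\Delta$, with an arbitrary center.

LEMMA 2. *Let $\mathcal F\subset\Sigma(\gamma,1,\infty)$ be compact in the uniform norm, with all supports in one bounded interval and $\sup_{F\in\mathcal F}\sup|F|<Bp/c$. Let $G$ be continuous with compact support, and let $\|F-G\|_2^2\le R$ for all $F\in\mathcal F$. Suppose that $\mathcal F$ cannot be covered by $k$ balls of radius less than $p$ on $\Delta=[0,T']$, where $0\le T'<T$. Then*

$$\liminf_{n\to\infty}\beta^{(\infty)}_{n,k}(c)\ge-RI(c).$$

*If $\Delta=\{0\}$, the same bound holds for $\beta_{n,k}(c)$.*

PROOF. Replace each $F$ by $s^\gamma F(\cdot/s)$, and do the same with $G$, where $s>1$ is close to 1. The new family lies in $\Sigma(\gamma,1,Bp/c)$, and the squared distances to $G$ are at most $s^{2\gamma+1}R$. It cannot be covered by $k$ balls of radius less than $s^\gamma p$ on $s\Delta\subset[0,T]$. A sufficiently fine finite net in it therefore cannot be covered by $k$ balls of radius $p$.

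By (6), this net and $G$ correspond to functions $f_1,\dots,f_N\in\Sigma(\gamma,L,B)$ and $g$. Whatever the data, a list fails for at least one $f_j$. Hence there is $j$ such that the event $A$ of failure for $f_j$ has $P_g(A)\ge1/N$.

Under $P_g$ the variable $\log(dP_{f_j}/dP_g)$ is $N(-d_n,2d_n)$, where

$$d_n=\frac1{2\sigma^2}\sum_i(f_j-g)^2(i/n)\le ns^{2\gamma+1}RI(c)+o(n).$$

It exceeds $-d_n-n^{2/3}$ with probability tending to one. Thus $P_{f_j}(A)\ge(2N)^{-1}\exp(-d_n-n^{2/3})$ for large $n$. Let $s\to1$. □

Our families $\mathcal F$ will consist of sums of separated bumps. For $0<x\le2$ put

$$\psi_u^x(v)=x\,\psi\big((v-u)/x^{1/\gamma}\big),$$

and put $\psi_u^0=0$. This function lies in $\Sigma(\gamma,1,\infty)$, equals $xp$ at $u$, and has squared $L_2$-norm $x^q$. It is supported within $S'=2^{1/\gamma}S$ of $u$, so its $r$th derivative is bounded by $S'^\alpha$.

Let $D=(2+2^{1/\alpha})S'$. If the points $u_i$ are at least $D$ apart and $|\theta_i|\le1$, then

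$$\sum_i\theta_i\psi_{u_i}^{x_i}\in\Sigma(\gamma,1,\infty).\tag{7}$$

Indeed, two points in different supports are at least $2^{1/\alpha}S'$ apart, while the values of the $r$th derivative at them differ by at most $2S'^\alpha$. Any other pair of points involves only one bump.

PROOF OF THEOREM 1. Put $\lambda=3-2\sqrt2$, so that

$$R:=24-16\sqrt2=(1+\lambda)^2=2(1-\lambda)^2.$$

Let $\gamma\le1$ and $\|w\|_2^2\le R$. Since $\psi\ge0$, we have $-\|w_-\|_2\le z_w\le\|w_+\|_2$, where $w_\pm$ are the positive and negative parts of $w$. Both norms are at most $1+\lambda$, and at least one of them is at most $1-\lambda$. Hence $z_w$ is within 1 of one of the constants $\pm\lambda$. Lemma 1 gives the upper bound.

For the lower bound, let $\gamma$ be arbitrary, $c<B$ and $T>2D$. Take $G=\lambda(\psi_{2D}-\psi_0)$, and let $\mathcal F$ consist of

$$F_u^\pm=\pm\psi_u+\lambda\psi_{2D}\quad(0\le u\le D),\qquad H_u^\pm=\pm\psi_u-\lambda\psi_0\quad(D\le u\le2D),$$

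together with $F_*=\psi_{2D}-\psi_0$. These functions satisfy (7) and are bounded by $p$. By the triangle inequality, $F_u^\pm$ and $H_u^\pm$ are within $L_2$-distance $1+\lambda$ of $G$. Also, $\|F_*-G\|_2^2=2(1-\lambda)^2$.

Suppose that two balls of radius $\theta p<p$ on $[0,2D]$ cover $\mathcal F$. Give each function the color of a ball containing it. Functions that differ by more than $2\theta p$ at a point of $[0,2D]$ then have different colors.

If $u$ and $u'$ are close enough, then

$$F_u^+(u)-F_{u'}^-(u)=p+\psi(u-u')>2\theta p.$$

It follows that all the $F_u^+$ have one color and all the $F_u^-$ have the other. The same holds for the $H_u^\pm$. Since $F_D^+(D)-H_D^-(D)=2p$, the functions $F_0^+$ and $H_{2D}^-$ have different colors. But $F_*$ differs by $2p$ from the first at $0$ and from the second at $2D$, so it can have neither color. Thus Lemma 2 applies. □

At a point the answer is simpler and the gain is much larger.

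PROPOSITION 1. *For all $\gamma>0$, $k\ge1$ and $0<c<B/k$,*

$$\lim_{n\to\infty}\beta_{n,k}(c)=-k^{2+1/\gamma}I(c).$$

PROOF. Take Korostelev's estimator of $f(0)$ for the threshold $kc$, and add to it the shifts $(2l-k-1)c$, $l=1,\dots,k$. The resulting list has exponent $I(kc)=k^qI(c)$.

Conversely, the $k+1$ functions $(2l-k)\psi(\cdot/k^{1/\gamma})$, $l=0,\dots,k$, belong to $\Sigma(\gamma,1,kp)$ and have squared norms at most $k^q$. Their values at $0$ are $2p$ apart. Apply Lemma 2 with $G=0$ and $\Delta=\{0\}$. □

EXAMPLE. For $\gamma=1$ we have $S=p$ and $I(c)=c^3/(3L\sigma^2)$. The proof of Theorem 1 then works with $D=2S$, so one can take $c_0=\min(L/4,B)$. For $c<\min(L/4,B/2)$, a second candidate multiplies the exponent by 8 at a point and by $1.3725\ldots$ in the sup-norm.

**3. Asymptotic minimaxity of long lists.** Define the list size needed to multiply the exponent by $R$:

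$$k(R,c)=\min\Big\{k:\ \limsup_{n\to\infty}\beta^{(\infty)}_{n,k}(c)\le-RI(c)\Big\}.$$

Recall that $T=(Lp/c)^{1/\gamma}$, and introduce the scales

$$T_{2j}=T^j,\qquad T_{2j+1}=T^j\log T,\qquad j=0,1,\dots.$$

THEOREM 2. *Let $\gamma>0$, let $i\ge0$ be an integer, and let $2i<R<2i+2$. There are positive constants $C_1,C_2$, depending only on $\gamma$ and $R$, such that*

$$C_1T_i\le k(R,c)\le C_2T_i$$

*for all sufficiently small $c$.*

We prove the two inequalities in separate lemmas. If $u_1,u_2,\dots$ are at least $2S$ apart, the functions $\psi_{u_i}$ are orthonormal, and therefore

$$\sum_iz_w(u_i)^2\le\|w\|_2^2.\tag{8}$$

The functions $z_w$ with $\|w\|_2^2\le R$ are uniformly equicontinuous. Given $\varepsilon>0$, choose $\eta$ so that they vary by at most $\varepsilon$ over distance $\eta$, and put $U=\eta\mathbb Z\cap[0,T]$. An approximation to $z_w$ within $1-\varepsilon$ on $U$ extends to a step function within 1 on $[0,T]$. Split $U$ into $m_0$ residue *classes*, each consisting of points at least $12S$ apart. The numbers $\eta$ and $m_0$ do not depend on $T$.

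LEMMA 3. *Let $j\ge0$ be an integer. As $T\to\infty$, we have $m(R,T)=O(T^j)$ if $R<4j+2$, and $m(R,T)=O(T^j\log T)$ if $R<4j+4$.*

PROOF. Choose $0<\varepsilon<1/4$ so that $R<(4j+2)(1-2\varepsilon)^2$ in the first case and $R<(4j+4)(1-2\varepsilon)^2$ in the second. Let $z=z_w$ with $\|w\|_2^2\le R$. We approximate $z$ on $U$ within $1-\varepsilon$ and count the approximations used.

Among the points of $U$ where $|z|>2-4\varepsilon$, take a maximal set $V$ of points at least $2S$ apart. By (8), its cardinality $v$ is at most $j$. Let $U_0$ consist of the points of $U$ at distance less than $2S$ from $V$. On $U_0$ replace $z$ by the nearest integer. For a given $v$ there are $O(T^v)$ possibilities for $V$ and these integers. On $U\setminus U_0$ we have $|z|\le2-4\varepsilon$, and we use one of two constructions.

*Signs.* By (8), applied in each class, $|z|>\varepsilon$ at no more than $d=\lceil m_0R/\varepsilon^2\rceil$ points of $U$. Let $s\in\{-1,1\}^U$ agree with the sign of $z$ at these points. Then

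$$|z-(1-2\varepsilon)s|\le1-\varepsilon\quad\text{on }U\setminus U_0.$$

A fixed family of $O(\log T)$ sign vectors contains a suitable $s$ for every $z$. Indeed, the probability that $N$ independent uniform sign vectors all miss some prescription of $d$ signs is at most $(2|U|)^d\exp(-N2^{-d})$. This is less than 1 for some $N=O(\log T)$.

*Constants.* Suppose that we are in the first case and $v=j$. For distinct points $u,u'\in U\setminus U_0$ of one class, (8) applied to $V\cup\{u,u'\}$ gives

$$z(u)^2+z(u')^2\le R-j(2-4\varepsilon)^2\le2(1-2\varepsilon)^2.$$

Hence $|z(u)-z(u')|\le2-4\varepsilon$. On each class, outside $U_0$, the function $z$ is thus within $1-\varepsilon$ of a constant in $\varepsilon\mathbb Z\cap[-2,2]$. The number of choices for these $m_0$ constants is bounded.

In the second case use signs for every $v$, which gives $O(T^j\log T)$ functions. In the first case use constants for $v=j$ and signs for $v<j$, which gives $O(T^j)$ functions. □

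LEMMA 4. *Let $c<B$, let $j\ge0$ be an integer, and suppose that $M=\lfloor T/(2D)\rfloor\ge\max(j,2)$. Then*

$$\liminf_{n\to\infty}\beta^{(\infty)}_{n,k}(c)\ge\begin{cases}-4jI(c),&\text{if }k<\binom Mj,\\[2pt]-(4j+2)I(c),&\text{if }k<\binom Mj\log_2M.\end{cases}$$

PROOF. Put $u_i=(i-1)D$ and $u_i'=(M+i-1)D$ for $i=1,\dots,M$. Take $\Delta=[0,u'_M]$ and $G=-\sum_i\psi_{u_i}$. For $J\subset\{1,\dots,M\}$ with $|J|=j$, let

$$F_J=G+2\sum_{i\in J}\psi_{u_i}.$$

These functions satisfy (7) and are bounded by $p$, and $\|F_J-G\|_2^2=4j$. Any two of them differ by $2p$ at some $u_i$. Lemma 2 gives the first assertion.

For the second, use the functions

$$F_{J,a,b}=F_J+\psi_{u_a'}-\psi_{u_b'},\qquad a\ne b,$$

whose squared distance from $G$ is $4j+2$. Cover them by balls of radius less than $p$, and assign each function to one ball containing it. No ball is used for two different sets $J$.

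Fix $J$, and let $A_a$ be the set of balls assigned to the functions $F_{J,a,b}$, $b\ne a$. Every ball in $A_b$ contains a function equal to $p$ at $u_b'$, whereas $F_{J,a,b}(u_b')=-p$. So the ball assigned to $F_{J,a,b}$ lies in $A_a\setminus A_b$. The $M$ sets $A_a$ are therefore distinct, and at least $\log_2M$ balls are used for this $J$. Apply Lemma 2 again. □

PROOF OF THEOREM 2. The upper bound follows from Lemmas 1 and 3, since $R<2i+2$. The lower bound is trivial for $i=0$. For $i\ge1$ it follows from Lemma 4, since $R>2i$ and $M\asymp T$. □

Thus, for list sizes between two successive scales, the limiting gain is an even integer.

COROLLARY. *Let $k=k(c)$ satisfy $k/T_i\to\infty$ and $k/T_{i+1}\to0$ as $c\to0$. Then, for every $\gamma>0$,*

$$\lim_{c\to0}\limsup_{n\to\infty}\frac{\beta^{(\infty)}_{n,k}(c)}{I(c)}=\lim_{c\to0}\liminf_{n\to\infty}\frac{\beta^{(\infty)}_{n,k}(c)}{I(c)}=-(2i+2).$$

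PROOF. Use Theorem 2 with $R\uparrow2i+2$ for the upper bound, and Lemma 4 for the lower bound. □

**4. Asymptotic minimaxity near the first threshold.** Let $k_-(R)$ and $k_+(R)$ be the lower and upper limits of $k(R,c)$ as $c\to0$.

THEOREM 3. *Let $\gamma>0$.*

(i) *As $R\uparrow2$,*

$$\pi\sqrt{\frac{2\gamma+1}{\gamma+1}}+o(1)\le\sqrt{2-R}\;k_-(R)\le\sqrt{2-R}\;k_+(R)\le\pi\sqrt2+o(1).$$

(ii) *There is $R_0=R_0(\gamma)>2$ such that, for $2<R<R_0$ and $c\to0$,*

$$k(R,c)=\log_2T+O(\log\log T).$$

The first lemma isolates the only difficult shape of noise at this level, a pair of distant bumps with opposite signs. The function $\kappa(v)=\langle\psi,\psi_v\rangle$ is continuous and vanishes for $|v|\ge2S$. Its minimum is $-\mu$ with $0\le\mu<1$, because no translate of $\psi$ equals $-\psi$. Put $\delta=(1-\mu)/4$ and $W(u)=[u-2S,u+2S]$.

LEMMA 5. *There are $R_0>2$ and $C$, depending only on $\gamma$, and for each $T$ a family of at most $C$ functions, with the following property. Suppose that $\|w\|_2^2\le R_0$ and that $z_w$ is not within 1 of any member of the family. Then:*

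(a) $(\max z_w)^2+(\min z_w)^2\le\|w\|_2^2$, *with* $\max z_w>0>\min z_w$.

(b) *There are $u,u'\in[0,T]$ with $|u-u'|\ge12S$ such that $z_w$ is within 1 of every function with values $\pm\delta$ that equals $\delta$ on $W(u)$ and $-\delta$ on $W(u')$.*

PROOF. Take $R_0=2+\delta^2/2$ and $\varepsilon=\delta^2/16$, and form the grid $U$ of Section 3. The family consists of the step functions that take on each class a constant value in $\varepsilon\mathbb Z\cap[-2,2]$. It approximates $z_w$ within 1 unless some class contains points $u,u'$ with $z_w(u)-z_w(u')>2-4\varepsilon$. In that case

$$\|w-\psi_u+\psi_{u'}\|_2^2\le R_0-2(2-4\varepsilon)+2=\delta^2.$$

Consequently $|z_w(v)-\kappa(v-u)+\kappa(v-u')|\le\delta$ for all $v\in[0,T]$. Thus

$$-\mu-\delta\le z_w\le1+\delta\ \text{ on }W(u),\qquad -1-\delta\le z_w\le\mu+\delta\ \text{ on }W(u'),$$

and $|z_w|\le\delta$ elsewhere. This proves (b).

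Also $z_w(u)\ge1-\delta>\mu+\delta$, so the maximum is positive and is attained in $W(u)$. Likewise the minimum is negative and is attained in $W(u')$. Now (8) gives (a). □

For $s\ge2$ and $1<R<2$, call $a_1,\dots,a_k\in[-1,1]$ an $(s,R)$-*chain* if, with $a_0=-1$ and $a_{k+1}=1$,

$$(1+a_l)^s+(1-a_{l+1})^s\ge R,\qquad l=0,\dots,k.\tag{9}$$

Let $\nu_s(R)$ be the least length $k$ of such a chain.

LEMMA 6. *As $R\uparrow2$, we have $\sqrt{2-R}\,\nu_s(R)\to\pi\sqrt{s/(s-1)}$.*

PROOF. Inequality (9) says that $a_{l+1}\le\Theta(a_l)$, where

$$\Theta(a)=1-\big(R-(1+a)^s\big)_+^{1/s}.$$

Since $\Theta$ is nondecreasing, $\nu_s(R)+1$ is the number of iterations of $\Theta$ needed to pass from $-1$ to $1$.

The function $\Theta$ is nonincreasing in $R$. For $R=2$, strict convexity gives $\Theta(a)>a$ on $[-1,1)\setminus\{0\}$, and $\Theta=1$ for $a\ge2^{1/s}-1$. Hence, for each fixed $b>0$, the number of iterates outside $[-b,b]$ is bounded uniformly in $R$.

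Put $e=2-R$. For $|a|\le b$, Taylor's formula gives

$$\Theta(a)-a=\big(1+O(b+e)\big)\big(e/s+(s-1)a^2\big).$$

Over one step the last factor changes by a relative amount $O(b+e)$. The number of iterates in $[-b,b]$ is therefore

$$\big(1+O(b+e)\big)\int_{-b}^b\frac{da}{e/s+(s-1)a^2}+O(1).$$

Multiply by $\sqrt e$, let $e\to0$, and then let $b\to0$. □

LEMMA 7. *There are $\log_2T+O(\log\log T)$ functions with values $\pm1$ such that, whenever $u,u'\in[0,T]$ and $|u-u'|\ge12S$, one of them equals $1$ on $W(u)$ and $-1$ on $W(u')$.*

PROOF. Cover $[-2S,T+2S]$ by $2^m$ consecutive half-open blocks of length $4S$, with at least two spare blocks at each end and $m=\log_2T+O(1)$. Label the blocks by a Gray code, that is, by distinct words in $\{-1,1\}^m$ such that neighboring words differ in one coordinate. The $m$ coordinates are our first $m$ functions.

There are three ways to group the blocks into consecutive triples. The *signature* of a triple records three items: the two coordinates that change within it, the values of its first word in those coordinates, and the number of ones in its first word. There are $O(m^3)$ signatures, so they can be encoded by $O(\log m)$ digits $\pm1$. For each grouping, add to our family every digit, viewed as a function constant on triples, and also its negative. On incomplete triples these functions may be defined arbitrarily.

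Each of $W(u)$ and $W(u')$ lies in two consecutive blocks, and such a pair is split by only one grouping. So in some grouping each of the two intervals lies in a single triple. These triples are distinct because $|u-u'|\ge12S$.

If their signatures differ, a digit or its negative is the required function. Otherwise their first words are distinct, have the same number of ones, and agree in the changing coordinates. Some other coordinate therefore equals $1$ in the first word of the triple containing $W(u)$, and $-1$ in that of the triple containing $W(u')$. This coordinate is constant on both triples. □

PROOF OF THEOREM 3. (i) Let $1<R<2$, and take a shortest $(2,R)$-chain. Suppose that $\|w\|_2^2\le R$ and that $z_w$ is not covered by the family of Lemma 5. Put $x=\max z_w$ and $y=-\min z_w$, so that $x^2+y^2\le R$. By the last inequality in (9), there is a least $l\ge1$ with $x\le1+a_l$. Then $x>1+a_{l-1}$, and (9) gives $y\le1-a_l$. Thus $z_w$ is within 1 of the constant $a_l$. Lemma 1 yields

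$$k_+(R)\le\nu_2(R)+C.$$

For the lower bound, fix $1<R'<R$ and $k<\nu_q(R')$. Let $c<B/2$ be so small that $[0,T-1]$ contains a set of more than $k!$ points at least $D$ apart. Take $G=0$, and let $\mathcal F$ consist of the functions

$$\psi_u^x-\psi_{u'}^y,\qquad x,y\ge0,\quad x^q+y^q\le R',$$

where $u\ne u'$ run through this set.

Suppose that $k$ balls of radius less than $p$ on $[0,T-1]$, with centers $pb_1,\dots,pb_k$, cover $\mathcal F$. Some ordering of the centers is valid at two of our points, say $u$ and $u'$. After relabeling, $b_1\le\dots\le b_k$ at both. Put $v_l=u$ for odd $l$ and $v_l=u'$ for even $l$. For $1\le l\le k$, let $a_l$ be $b_l(v_l)$ truncated to $[-1,1]$.

Since $k<\nu_q(R')$, inequality (9), with $(q,R')$ in place of $(s,R)$, fails for some $l$. Put $x=1+a_l$ and $y=1-a_{l+1}$. Then $x,y<2$, and

$$F=\psi_{v_l}^x-\psi_{v_{l+1}}^y\in\mathcal F.$$

If $1\le i\le l$, then $a_l<1$ implies $a_l\ge b_l(v_l)\ge b_i(v_l)$, so $F(v_l)-pb_i(v_l)\ge p$. If $l<i\le k$, then in the same way $pb_i(v_{l+1})-F(v_{l+1})\ge p$. Hence $F$ lies in none of the balls, a contradiction.

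Lemma 2 now gives $k_-(R)\ge\nu_q(R')$. Take $R'=R-(2-R)^2$ with $R$ close to 2, apply Lemma 6, and note that $q/(q-1)=(2\gamma+1)/(\gamma+1)$.

(ii) Combine the family of Lemma 5 with the functions of Lemma 7 multiplied by $\delta$. This gives $m(R,T)\le\log_2T+O(\log\log T)$ for $R\le R_0$, and Lemma 1 gives the upper bound. For $R>2$, Lemma 4 with $j=0$ gives $k(R,c)\ge\log_2M=\log_2T-O(1)$. □

**5. Discussion.** Multiplying the exponent by $R$ has the same effect as multiplying the sample size by $R$. For Lipschitz functions and small $c$, two candidates at a point are thus worth eight times the data. In the sup-norm no fixed number of curves is worth more than twice the data as $c\to0$. To gain any factor between 6 and 8 one needs of the order of $c^{-1}\log(1/c)$ curves. So the equality of the two exponents in Korostelev (1996) is special to $k=1$.

The even integers come from two costs, measured in units of $I(c)$. A bump of height $2c$ costs 4; the list must then record its position, which multiplies the list size by $T$. Two distant bumps of heights $c$ and $-c$ cost 2; the list only has to separate their positions, which multiplies the size by $\log T$. Neither cost depends on $\gamma$. All our lists for the sup-norm consist of one kernel estimator plus nonrandom functions. This form attains the exact exponent in Theorem 1 and the optimal order of size in Theorem 2.

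Several ingredients are borrowed. The kernel and the bandwidth are those of Korostelev (1996) and Donoho (1994). The change of measure in Lemma 2 is standard [cf. Puhalskii and Spokoiny (1998)]. Coverings of an $\ell_p$-ball in $\ell_\infty$ by constant sequences appear in Lang, Musil, Olšák and Pick (2021). The sign families in Lemma 3 are the independent families of Kleitman and Spencer (1973). The counting in Lemma 4 is the usual argument for completely separating systems [Spencer (1970)]. The entropy numbers of finite-dimensional $\ell_2$-balls in $\ell_\infty$ are known up to constant factors [Schütt (1984)], but that precision does not locate the thresholds in Theorem 2.

We have not found the exact sup-norm exponent for a fixed $k\ge3$, or for $k=2$ when $\gamma>1$. The exact constant in Theorem 3(i), and the order of $k(R,c)$ when $R$ is an even integer, also remain open.
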